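# How Far Is the Discriminative Distance from a Metric? Depth and Smoothness Thresholds in Adversarial Covariate Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeepMatch balances covariates by minimizing the discriminative distance, which measures how well a restricted logistic classifier separates two weighted samples. This distance can violate the triangle inequality. We ask by how much, measuring its distortion: the least factor within which it agrees with some pseudo-metric. For unregularized ReLU networks in dimension $d\ge2$ and of width at least $2d+1$, the distortion is finite if and only if there are at least two hidden layers. It then grows polynomially in the width, yet two extra neurons at the output of any network bring it down to at most $2/\sqrt3$. For Matérn kernels of Sobolev order $s$ with regularization $\psi\to0$, it stays bounded if $s<3/2$ and has exact order $\psi^{-(2s-3)/(8s-8)}$ if $s>3/2$. In three or more dimensions it diverges for every nonconstant continuous radial kernel.

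## 1 Introduction

A weighted observational study is usually judged by a number that measures the remaining covariate imbalance, and analysts reason about this number as they would about a distance. If the treated and control groups have each been made close to the pooled sample, we expect them to be close to each other. If the groups are far apart, we do not expect that moving a tiny fraction of the weight will make them look alike. Both expectations rest on the triangle inequality, at least up to a constant.

Kallus (2018) proposed measuring imbalance by the discriminative distance, so that neural networks could choose the representation to be balanced. His Example 1 shows that the triangle inequality can fail. His Thm. 4 compares the distance with an integral probability metric (IPM), which limits the failure to a factor $O(\psi^{-1/2})$ for bounded classes with regularization $\psi$. That bound does not distinguish among architectures, and it is void at $\psi=0$, the value used in his experiments.

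In this paper, we ask which discriminators give a metric up to a constant, and how large the constant is. The answer turns on whether the discriminator can *saturate* its own scores. If it cannot, a few points with extreme scores, shared by both groups, can hide an imbalance. Writing $\kappa$ for the distortion, we obtain the following, where the ReLU rows assume $d\ge2$.

| Discriminator | Distortion $\kappa$ |
|---|---|
| ReLU, one hidden layer of width $w\ge2$, $\psi=0$ | $\infty$ |
| ReLU, two or more hidden layers of width $w\ge2d+1$, $\psi=0$ | between $c\,w^{(d-1)/2}$ and $C\,w^d$ |
| Any class followed by a trainable ramp, $\psi=0$ | $\le2/\sqrt3$ |
| Lipschitz functions, any $\psi$ | $\le4/3$ |
| Squared-gradient penalty, any $\psi$ | $1$ |
| Matérn, $s<3/2$ | bounded in $\psi$ |
| Matérn, $s>3/2$, $0<\psi\le1$ | $\asymp\psi^{-(2s-3)/(8s-8)}$ |

### 1.1 Related Literature

With unrestricted discriminators and $\psi=0$, the discriminative distance is a multiple of the root Jensen–Shannon divergence, which is a metric (Endres & Schindelin, 2003; Österreicher & Vajda, 2003). Arora et al. (2017) define restricted versions for general concave losses and note that the linear loss gives a pseudo-metric. Later work studies their discriminative power, their duality theory, and their relation to IPMs (Zhang et al., 2018; Liu & Chaudhuri, 2018; Birrell et al., 2022), including under kernel penalties (Glaser et al., 2021; Stein et al., 2024). Birrell et al. explicitly set the metric property aside. For restricted classes, we know of no earlier bound on the distortion other than what follows from comparison with an IPM.

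Several of our tools have precedents. Clipping likelihood ratios for robustness goes back to Huber (1965). The interpolating functions in the proof of Thm. 2 are analogous to the Hamilton–Jacobi subsolutions used for Hellinger-type distances (Liero et al., 2018). The zigzag networks and region counts in the proof of Thm. 4 follow Montúfar et al. (2014) and Telgarsky (2016). Their depth separations, like that of Eldan & Shamir (2016), concern which functions can be represented or approximated. The order $3/2$ is the classical threshold for truncation in Sobolev spaces (Bourdaud & Meyer, 1991), and Lemma 8 is a version of the composition estimates of Bourdaud, Moussai & Sickel (2010).

## 2 Weighted Samples, Discriminators, and Distortion

### 2.1 Measuring Imbalance

A *sample* is a finitely supported probability measure $P$ on the covariate space, and $Pf=\int f\,dP$. Let

$$\ell(z)=\log\frac{2}{1+e^{-z}}=\frac z2-\chi(z),\qquad \chi(z)=\log\cosh\frac z2 .$$

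The log likelihood of a score $f$, relative to guessing, is

$$L(f;P,Q)=P\ell(f)+Q\ell(-f)=\tfrac12(P-Q)f-(P+Q)\chi(f).$$

Given a class $\mathcal F$, put $\mathcal C=\{tf:t\in\mathbb R,f\in\mathcal F\}$ and $\|f\|=\inf\{|t|:f\in t\mathcal F\}$. The discriminative distance $D=\mathrm{DD}_{\mathcal F,\psi}$ is defined by

$$D^2(P,Q)=\sup_{f\in\mathcal C}\Big(L(f;P,Q)-\tfrac\psi2\|f\|^2\Big).$$

We use two elementary bounds throughout. Mass common to both samples contributes at most zero to $L$, and $\ell\le\log2$. Hence

$$D^2\big(P,(1-\theta)P+\theta R\big)\le2\theta\log2.\tag{2.1}$$

Using $\chi(z)\le z^2/8$ and optimizing over multiples of $h\in\mathcal C$ gives

$$|(P-Q)h|\le D(P,Q)\sqrt{2(P+Q)h^2+8\psi\|h\|^2}.\tag{2.2}$$

### 2.2 The Role of the Triangle Inequality

The *distortion* $\kappa=\kappa(\mathcal F,\psi)$ is the least constant in $[1,\infty]$ such that all finite chains of samples satisfy

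$$D(P_0,P_m)\le\kappa\sum_{j=1}^mD(P_{j-1},P_j),$$

with $\kappa=\infty$ if no finite constant works. Equivalently, it is the least constant for which some pseudo-metric $\varrho$ satisfies $\varrho\le D\le\kappa\varrho$: take $\varrho$ to be the infimal length of a chain.

Thus two groups within $\delta$ of a common target are within $2\kappa\delta$ of each other. By eq. (2.1), mixing a fraction $\theta$ of arbitrary points into each group leaves an imbalance of at least $D(P,Q)/\kappa-\sqrt{8\theta\log2}$.

For a class bounded by $M$, Thm. 4 of Kallus (2018) gives $\kappa\le\max(M/\sqrt\psi,\sqrt2)$. Logistic regression attains this order.

**Example 1.** On $[-1,1]$, let $\mathcal F=\{x\mapsto\alpha+\beta x:\alpha^2+\beta^2\le1\}$ and $\psi=\epsilon^2\in(0,1)$. Let $P=\delta_\epsilon$ and $Q=\delta_{-\epsilon}$, and let $P',Q'$ be supported on $\{\pm1\}$ with the same respective means. Then $D(P,P')=D(Q',Q)=0$. Optimizing over all scores gives $D^2(P',Q')\le\sum_\pm(1\pm\epsilon)\log(1\pm\epsilon)\le2\epsilon^2$, while eq. (2.2) gives $D^2(P,Q)\ge1/3$. So $\kappa\ge(6\psi)^{-1/2}$.

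## 3 Discriminators That Saturate

We first show that the freedom to recalibrate scores restores the triangle inequality exactly, even under regularization.

**Theorem 1.** *Suppose that whenever $f\in\mathcal C$ and $a,b$ are smooth increasing maps with $a(0)=b(0)=0$ and $a'^2+b'^2\le1$, we have $a\circ f,\,b\circ f\in\mathcal C$ and*
$$\psi\big(\|a\circ f\|^2+\|b\circ f\|^2\big)\le\psi\|f\|^2.$$
*Then $\kappa(\mathcal F,\psi)=1$.*

At $\psi=0$, this covers trees with a fixed number of leaves, single-index models, and the unrestricted Jensen–Shannon case. For every $\psi$, it covers the penalties $\|f\|^2=\int|\nabla f|^2d\mu$, $\int f^2d\mu$, graph Laplacian penalties, and their sums, because $(a,b):\mathbb R\to\mathbb R^2$ is a contraction. The Laplace kernel on the line is one example.

A constant factor requires much less. For an interval $I$, possibly empty or unbounded, define the *ramp*

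$$\rho_I(z)=\int_0^z\mathbf 1_I(u)\,du.$$

**Theorem 2.** *If $\rho_I\circ f\in\mathcal C$ for all $I$ and all $f\in\mathcal C$, then $\kappa(\mathcal F,0)\le2/\sqrt3$. If also $\|\rho_I\circ f\|\le A\|f\|$ for some $A\ge1$, then $\kappa(\mathcal F,\psi)\le4A/3$ for every $\psi$.*

The classes that define the Wasserstein and total variation distances satisfy this with $A=1$. Moreover, a composition of ramps is a ramp, and $\rho_I(tz)=t\rho_{I/t}(z)$ for $t\neq0$. So for *any* class,

$$\mathcal C^\rho=\{t\,\rho_I\circ f:\ t\in\mathbb R,\ I\text{ an interval},\ f\in\mathcal C\}$$

is closed under ramps and has distortion at most $2/\sqrt3<1.155$ at $\psi=0$. On a finite sample, a ramp is computed by two ReLUs and a bias.

## 4 Going from Shallow to Deep

We next consider networks with no such output stage. Let $\mathcal N_{k,w}$ be the fully connected ReLU networks on $\mathbb R^d$ with $k$ hidden layers of width $w$, biases, and an affine output. At $\psi=0$ a bound on the weights makes no difference, because by homogeneity $\mathcal C$ contains all networks of the architecture.

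**Theorem 3.** *If $d\ge2$ and $w\ge2$, then $\kappa(\mathcal N_{1,w},0)=\infty$.*

The proof constructs groups with $D^2\ge\frac12\log2$, an imbalance visible to just two neurons. After the same points are mixed into both groups with weight $1/n$, the whole class sees $D^2=O(w/n)$. Since this chain has three steps, no inequality $D(P,Q)\le C(D(P,R)+D(R,Q))$ can hold either.

A second hidden layer rules this out.

**Theorem 4.** *If $d\ge2$, $k\ge2$, and $w\ge2d+1$, then*
$$c_{d,k}\,w^{(d-1)/2}\le\kappa(\mathcal N_{k,w},0)\le C_d\,w^d,$$
*where the positive constants depend only on their subscripts.*

A deep network need not be able to saturate its score everywhere at once. The upper bound holds because it can do so on one simplex at a time while outputting zero elsewhere.

## 5 Kernels and Smoothness

Now let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space (RKHS), so that $D$ is computed by kernel logistic regression. The Matérn kernel with parameter $\nu>0$ has RKHS $H^s(\mathbb R^d)$, up to equivalence of norms, where $s=\nu+d/2$.

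**Theorem 5.** *For a Matérn kernel with $s<3/2$, $\sup_{\psi\ge0}\kappa(\mathcal F,\psi)<\infty$. For $s>3/2$ and $0<\psi\le1$,*
$$\kappa(\mathcal F,\psi)\asymp\psi^{-\frac{2s-3}{8s-8}},$$
*with constants depending only on the kernel.*

The exponent is always below $1/4$, so comparison with the IPM overstates it by more than a factor of two. For the Laplace kernel in dimension $d\ge3$, it equals $(d-2)/(4d-4)$.

The bounded case occurs only for $d\le2$. In higher dimensions, no other radial kernel helps.

**Theorem 6.** *For every nonconstant continuous positive definite kernel $K(x,y)=K_0(|x-y|)$ on $\mathbb R^d$ with $d\ge3$, we have $\kappa(\mathcal F,\psi)\to\infty$ as $\psi\downarrow0$.*

A strictly positive definite kernel interpolates any finite sample and so gives the Jensen–Shannon metric at $\psi=0$. Its distortion is therefore discontinuous there: weak regularization is much worse than none.

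## 6 Conclusions

Whether the discriminative distance can be treated as a distance depends sharply on the discriminator. For sufficiently wide ReLU networks the threshold is the second hidden layer, and for Matérn kernels it is Sobolev order $3/2$. A ramp at the output brings any unregularized discriminator within a factor $2/\sqrt3$ of a pseudo-metric. We have not determined the exact exponent of the width in Thm. 4, or the rate at $s=3/2$.

## 7 Proofs

*Proof of Thm. 1.* Fix $\alpha,\beta>0$ with $\alpha+\beta=1$. Define smooth increasing maps $a,b$, both fixing zero, by

$$\ell(a(z))=\alpha\ell(z),\qquad\ell(-b(z))=\beta\ell(-z).$$

We claim that

$$\frac{\ell(-a)}\alpha+\frac{\ell(b)}\beta\ge0,\qquad\frac{a'^2}\alpha+\frac{b'^2}\beta\le1.\tag{7.1}$$

By symmetry, assume $y=\tanh(z/2)\ge0$. Since $e^{\ell(\pm z)}=1\pm y$,

$$X:=e^{\ell(-a)}=2-(1+y)^\alpha,\qquad Y:=e^{\ell(b)}=2-(1-y)^\beta.$$

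The first expression in eq. (7.1) vanishes at $y=0$, and its $y$-derivative has the sign of

$$X(1+y)^\beta-Y(1-y)^\alpha=2\big[(1+y)^\beta-(1-y)^\alpha-y\big].$$

This is nonnegative, because Taylor's theorem gives $(1+y)^\beta\ge1+\beta y-\alpha\beta y^2/2$ and $(1-y)^\alpha\le1-\alpha y-\alpha\beta y^2/2$.

Next, $a'=\alpha(1-y)/X$ and $b'=\beta(1+y)/Y$, while $X\ge X_0:=1-\alpha y$ and $Y\ge Y_0:=1+\beta y$. Therefore

$$\frac{a'^2}\alpha+\frac{b'^2}\beta\le\frac{\alpha(1-y)^2}{X_0^2}+\frac{\beta(1+y)^2}{Y_0^2}=1+\frac{\alpha\beta y^2}{X_0Y_0}\Big(\frac{\beta Y_0}{X_0}+\frac{\alpha X_0}{Y_0}-2\Big).$$

Since $\beta\le X_0\le Y_0\le1+\beta$, the last bracket is at most $1+\beta+\alpha-2=0$. This proves eq. (7.1).

Its first part gives $L(f;P,Q)\le L(a\circ f;P,R)/\alpha+L(b\circ f;R,Q)/\beta$. Its second part lets us apply the hypothesis to $a/\sqrt\alpha$ and $b/\sqrt\beta$. Hence $D^2(P,Q)\le D^2(P,R)/\alpha+D^2(R,Q)/\beta$, and taking the infimum over $\alpha$ gives the triangle inequality. □

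*Proof of Thm. 2.* For $t\in[0,1]$, let $\phi_t(z)=\int_0^z e^{tu}(1+e^u)^{-1}du$, so that $\phi_0(z)=\ell(z)$ and $\phi_1(z)=-\ell(-z)$. Fix $0\le a<b\le1$ and put

$$\delta=b-a,\quad\mu=a+b-1,\quad\pi(u)=\frac{e^{au}+e^{bu}}{1+e^u},\quad\Lambda=1+\mu^2+\frac{\delta^2}3.$$

We first show that $\pi\le\Lambda$. We have $\pi(2u)=e^{\mu u}\cosh(\delta u)/\cosh u$, so we may assume $\mu\ge0$. For fixed $\mu$ and $u$, this is convex in $\delta^2$, while $\Lambda$ is affine in $\delta^2$. It thus suffices to check $\delta=0$ and $\delta=1-\mu$.

At $\delta=0$, with $t=(1+\mu)/2$, the weighted AM–GM inequality gives

$$\sup\pi=2t^t(1-t)^{1-t}\le2t^2+2(1-t)^2=1+\mu^2.$$

At $\delta=1-\mu$, put $\beta=\mu^2+(1-\mu)^2/3$. We need $x^\mu\le\beta x+1+\beta$ for $x>0$. This is clear for $\mu=0$. Otherwise it follows from AM–GM provided that

$$\Gamma:=\mu\log\frac\beta\mu+(1-\mu)\log\frac{1+\beta}{1-\mu}\ge0.$$

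If $\beta\le1/2$, then $\log x\ge1-1/x$ gives $\Gamma\ge(1-\mu)^2\big(\frac1{3\beta}-\frac1{1+\beta}\big)\ge0$. If $\beta>1/2$, then $\mu>1/2$ and $\Gamma\ge\mu\log\mu+(1-\mu)\log3\ge(1-\mu)(\log3-1)\ge0$.

Next, each set $I_y=\{u:\pi(u)>y\}$ is an interval, because $x^a+x^b-y(1+x)$ is concave in $x=e^u$. Any ramp $\rho_I(u)$ lies between $0$ and $u$, and $\ell'(u)=1/(1+e^u)$ is decreasing. So, for $z$ of either sign,

$$\ell(\pm\delta\rho_I(z))\ge\pm\delta\int_0^z\mathbf 1_I(u)\,\ell'(\pm\delta u)\,du.$$

Take $I=I_y$ and integrate over $y\in(0,\Lambda)$. Since $\pi(u)\ell'(\delta u)=\phi_a'(u)$ and $\pi(u)\ell'(-\delta u)=\phi_b'(u)$, we obtain

$$P\phi_a(f)-Q\phi_b(f)\le\frac1\delta\int_0^\Lambda L(\delta\rho_{I_y}\circ f;P,Q)\,dy.\tag{7.2}$$

Now take a chain and any $\varepsilon>\sum_jD(P_{j-1},P_j)$. Choose $0=t_0<\dots<t_m=1$ with $D(P_{j-1},P_j)\le\delta_j\varepsilon$, where $\delta_j=t_j-t_{j-1}$. Apply eq. (7.2) to step $j$ with $(a,b)=(t_{j-1},t_j)$ and sum. The left sides telescope, and $\sum_j\delta_j\Lambda_j=\int_0^1(1+(2t-1)^2)\,dt=4/3$. Thus

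$$L(f;P_0,P_m)\le\tfrac43\big(\varepsilon^2+\tfrac\psi2A^2\|f\|^2\big),$$

with the last term absent if $\psi=0$. This proves the first claim. For the second, let $B=4A^2/3$. Concavity gives $L(f)\le BL(f/B)\le\frac43B\varepsilon^2+\frac\psi2\|f\|^2$, so $D(P_0,P_m)\le4A\varepsilon/3$. □

The remaining lower bounds all use the following lemma.

**Lemma 7.** *Let $P,Q,R$ be the averages of samples $P_i,Q_i,R_i$, $i\le n$. Let $0<\theta\le1$ and $\eta\ge0$. Suppose that each $h\in\mathcal C$ satisfies*
$$|(P_i-Q_i)h|\le2\theta R_i|h|+\eta\sqrt\psi\,\|h\|$$
*for all but at most $b$ indices $i$. Then $\kappa\ge D(P,Q)\big/\big(4\sqrt{\theta+b/n}+\eta\big)$.*

*Proof of Lemma 7.* Let $P'=(1-\theta)P+\theta R$, and define $Q',P_i',Q_i'$ in the same way. Always $L(h;P_i',Q_i')\le2\log2$. For an index satisfying the hypothesis,

$$L(h;P_i',Q_i')\le\theta R_i\big(|h|-2\chi(h)\big)+\tfrac\eta2\sqrt\psi\|h\|\le2\theta\log2+\tfrac\eta2\sqrt\psi\|h\|.$$

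Averaging and subtracting the penalty gives $D^2(P',Q')\le2(\theta+b/n)\log2+\eta^2/8$. By eq. (2.1), the chain $P,P',Q',Q$ has length at most $4\sqrt{\theta+b/n}+\eta$. □

*Proof of Thm. 3.* By restricting to a plane, assume $d=2$. For $i\le n$, put $s_i=n+i$, $\epsilon_i=(18n^2)^{-i}$, and

$$P_i=\tfrac14\delta_{(s_i,\epsilon_i)}+\tfrac12\delta_{(-s_i,-\epsilon_i)}+\tfrac14\delta_{(-3s_i,\epsilon_i)}.$$

Let $Q_i$ be the reflection of $P_i$ in the horizontal axis. Define $P_i^*,Q_i^*$ by replacing $\epsilon_i$ with $n\epsilon_i$, and let $R_i=(P_i^*+Q_i^*)/2$.

The network $(x_1+x_2)_+-(x_1)_+$ equals $x_2$ at the sample points with $x_1>0$ and vanishes at the others. Its large multiples give $D^2(P,Q)\ge\frac12\log2$.

We claim that every ReLU unit $u$ satisfies

$$(P_i-Q_i)u=\tfrac1n(P_i^*-Q_i^*)u\tag{7.3}$$

for all but at most two indices. This is trivial for a constant unit, so consider the line along which $u$ bends. Let $V_i=\{s_i,-s_i,-3s_i\}\times[-n\epsilon_i,n\epsilon_i]$. Eq. (7.3) holds in each of two cases.

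- *The line misses $V_i$.* Then $u$ is affine on each of the three vertical segments.
- *The line stays in $|x_2|<\epsilon_i$ for all $x_1\in[-6n,2n]$.* Then $u$ agrees with one affine function at all upper points and with another at all lower points. Both sides of eq. (7.3) vanish, being second differences of an affine function of $x_1$.

Suppose the line meets $V_i,V_j,V_l$ with $i<j<l$. Its points in $V_j$ and $V_l$ have distinct integer abscissas in $[-6n,2n]$ and heights at most $n\epsilon_j$ in absolute value. So its slope is at most $2n\epsilon_j$ in absolute value, and over $[-6n,2n]$ it stays in $|x_2|\le17n^2\epsilon_j<\epsilon_i$. Hence only the two largest indices that it meets can violate eq. (7.3).

Summing over units, Lemma 7 applies with $\theta=1/n$, $b=2w$, and $\eta=0$. Let $n\to\infty$. □

*Proof of Thm. 4.* We begin with the upper bound. Fix a finite set $S$, a network $f$, and a ramp $\rho$. We show that, on $S$, $\rho\circ f$ is a sum of at most $N=C_dw^{2d}$ networks in $\mathcal N_{k,w}$ with disjoint supports. This suffices. Indeed, $L$ is additive over disjoint supports, so the distance $D_\rho$ of the class $\mathcal C^\rho$ satisfies $D\le D_\rho\le\sqrt N D$, and Thm. 2 gives $\kappa\le\sqrt{4N/3}$. We may assume that $f$ is nonconstant.

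An arrangement of $w$ hyperplanes inside a simplex can be triangulated with $O_d(w^d)$ simplices (Matoušek, 2002, §6.5). Applying this twice, we partition a simplex containing $S$ into $O_d(w^{2d})$ relatively open simplices $\sigma$, of any dimension, on each of which the first two layers of $f$ are affine. After $O(d)$ further cuts of each simplex, we may also assume the following. If $k=2$, then $\rho\circ f$ is affine and of one sign on $\sigma$. If $k\ge3$, then the first $d+1$ neurons of the third layer are affine on $\sigma$. It remains to realize $\mathbf 1_\sigma\cdot(\rho\circ f)$ on $S$.

By shrinking $\sigma$ slightly and then thickening it, we find a closed $d$-simplex $\{l_0,\dots,l_d\le0\}$ that meets $S$ exactly in $S\cap\sigma$. Our first layer computes the $d+1$ functions $(l_j)_+$ and the $d$ functions $x_i+B$, with $B$ large enough to make them positive on $S$. For any affine $a$ and large $T$, a second-layer neuron then computes

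$$\Big(a-T\sum\nolimits_j(l_j)_+\Big)_+=\mathbf 1_\sigma\,a_+\quad\text{on }S.$$

This settles $k=2$.

For $k\ge3$, write $f=F(z(x))$, where $z(x)\in\mathbb R^w$ is the third layer and $F$ has $k-3$ hidden layers. Our second layer computes $\mathbf 1_\sigma$, the $d$ functions $\mathbf 1_\sigma(x_i+B)$, and $\mathbf 1_\sigma z_j$ for $j>d+1$, which makes $w$ neurons. For any $z^*\in\mathbb R^w$, the vector $\mathbf 1_\sigma z+(1-\mathbf 1_\sigma)z^*$ is an affine function of these. Since $F$ is continuous and nonconstant, we can choose $z^*$ with $F(z^*)\notin f(S)$.

The next $k-3$ layers apply $F$, producing $f$ on $S\cap\sigma$ and $F(z^*)$ on the rest of $S$. The last hidden layer uses two neurons to apply $\rho$, and three to form a narrow hat function that cancels the value at $F(z^*)$ and vanishes on $f(S)$. Since $w\ge5$, the upper bound follows.

For the lower bound, we may assume $p=\lfloor w/d\rfloor\ge2$. A *zigzag* divides $[0,1]$ into $p$ intervals and maps each affinely onto $[0,1]$, alternately up and down. It uses $p$ ReLUs. Let each of $g_1,\dots,g_d$ be a composition of $k$ zigzags, and put $f(x)=\sum_ig_i(x_i)-d/2\in\mathcal N_{k,w}$. Then $f$ is affine on each of $n=p^{dk}$ boxes and vanishes at their centers.

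For generic interval lengths, the $n$ zero hyperplanes $H_1,\dots,H_n$ are distinct. To see this, take two boxes that differ in coordinate $i$. The ratio of their $i$-th slopes is a nonconstant rational function of the lengths used in $g_i$. The ratio in any other coordinate does not involve those lengths, so generically the two gradients are not parallel.

Successively choose $y_i\in H_i$ in the interior of box $i$, avoiding the other $H_j$ and the affine hull of any $d$ or fewer earlier points. No such hull contains $H_i$, since the earlier points lie off $H_i$. Any $d+1$ of the $y_i$ are then affinely independent. So for small $r$, the closed balls $B(y_i,r)$ lie in their boxes and no hyperplane meets more than $d$ of them.

With $v_i$ the unit gradient of $f$ at $y_i$, let

$$P_i=\delta_{y_i+\theta rv_i},\qquad Q_i=\delta_{y_i-\theta rv_i},\qquad R_i=\tfrac12(\delta_{y_i+rv_i}+\delta_{y_i-rv_i}).$$

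Since $f$ separates $P$ from $Q$, we have $D^2(P,Q)=2\log2$. Also, $|(P_i-Q_i)h|\le2\theta R_i|h|$ whenever $h$ is affine on ball $i$.

The first $j$ layers of any $h\in\mathcal N_{k,w}$ divide space into at most $(w+1)^{dj}$ convex cells, and the next layer cuts each cell by at most $w$ hyperplanes. So $h$ is affine on every ball that misses a family of at most $kw(w+1)^{d(k-1)}$ hyperplanes. Lemma 7 applies with $b=dkw(w+1)^{d(k-1)}$ and $\eta=0$. Since $b/n=O_{d,k}(w^{1-d})$, letting $\theta\to0$ completes the proof. □

The proof of Thm. 5 needs a composition estimate, which we prove in the form required. Below, $\lesssim$ hides constants depending only on $s$, $d$, the kernel, and $\phi$.

**Lemma 8.** *Let $s>\max(3/2,d/2)$, and let $\phi$ be smooth with $\phi(0)=0$ and $\phi'$ supported in $[-2,2]$. Then*
$$\|\phi\circ f\|_{H^s}\lesssim(1+\|f\|_\infty)^{s-3/2}\|f\|_{H^s}.$$

*Proof of Lemma 8.* Since $(1+|\xi|^2)^s\asymp\sum_i(1+\xi_i^2)^s$, integrating over coordinate lines reduces the claim to $d=1$. Put $A=1+\|f\|_\infty$ and fix an integer $m>s$.

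Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition, so that $|f_j|\lesssim A$ and $\sum_j4^{js}\|f_j\|_2^2\asymp\|f\|_{H^s}^2$. Let $M$ be the Hardy–Littlewood maximal operator and $M_rg=(M|g|^r)^{1/r}$. Peetre's inequality (Triebel, 1983, §1.3.1) states that, for fixed $r>0$ and $i\ge0$,

$$|f_j^{(i)}(y)|\lesssim2^{ij}(1+2^j|x-y|)^{1/r}M_rf_j(x).\tag{7.4}$$

We derive three estimates from it.

First, let $\omega(x,t)$ be the uniform distance on $[x-t,x+t]$ from $f$ to the polynomials of degree less than $m$. Approximate $f_j$ by its Taylor polynomial if $2^jt\le1$, and by zero otherwise. Eq. (7.4) with $r=1$ gives $\omega(x,t)\lesssim\sum_j\min\{(2^jt)^m,2^jt\}Mf_j(x)$. Since $1<s<m$, Cauchy–Schwarz and the maximal inequality yield

$$\iint\omega(x,t)^2\,t^{-1-2s}\,dt\,dx\lesssim\|f\|_{H^s}^2.\tag{7.5}$$

Second, let $q=4s/3>2$ and

$$G(x)=\sup_{y\ne x}\frac{|f'(y)-f'(x)|}{|y-x|^{1/2}},\qquad H=\sup_j2^{3j/2}|f_j|.$$

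For $2<r<q$ and $\delta=|y-x|$, eq. (7.4) gives

$$|f'(y)-f'(x)|\lesssim\sum_j2^{-j/2}\min\{2^j\delta,(2^j\delta)^{1/r}\}M_rH(x)\lesssim\delta^{1/2}M_rH(x).$$

Also $H^q\lesssim A^{q-2}\sum_j4^{js}f_j^2$. Hence

$$\int G^q\lesssim A^{q-2}\|f\|_{H^s}^2.\tag{7.6}$$

Third, fix a level $y$. For each $x$ with $f(x)=y$ and $v=|f'(x)|>0$, let $J=[x,x+l]$ end at the first point where $f'$ differs from $f'(x)$ by $v/2$. On $J$, $f$ is strictly monotone with $|f'|\ge v/2$. So $l\le4A/v$, and the intervals belonging to a single level are disjoint. Moreover $G\ge v/(4\sqrt l)$ on $J$, whence

$$\int_JG^q\gtrsim v^ql^{1-q/2}\gtrsim v^{2s-1}A^{1-q/2}.$$

By eq. (7.6), $\sum_{f(x)=y}|f'(x)|^{2s-1}\lesssim A^{2s-3}\|f\|_{H^s}^2$. Integrating against $(1+|y|)^{-2s}dy$ and using the area formula gives

$$\int E^{2s}\lesssim A^{2s-3}\|f\|_{H^s}^2,\qquad E=\frac{|f'|}{1+|f|}.\tag{7.7}$$

Now let $\Omega(x,t)$ be the uniform distance on $[x-t,x+t]$ from $\phi\circ f$ to the polynomials of degree less than $m^2$. On this interval, $|f-f(x)|\le o:=t|f'(x)|+t^{3/2}G(x)$. We claim that

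$$\Omega\lesssim\omega+\min(1,o)^m\,\mathbf 1\{|f(x)|\le2+o\}.$$

If $|f(x)|>2+o$, then $\phi\circ f$ is constant on the interval. Otherwise, if $o\ge1$, use the boundedness of $\phi$. If $o<1$, compose the Taylor polynomial of $\phi$ at $f(x)$ of degree $m-1$ with the best polynomial approximation of $f$. Since $\omega\le o$, the error is $O(\omega+o^m)$.

Distinguishing which term of $o$ is larger, we deduce

$$\Omega\lesssim\omega+\min(1,t^{3/2}G)^m+\min(1,tE)^m.$$

Square this and integrate against $t^{-1-2s}dt$. The last two terms give multiples of $G^q$ and $E^{2s}$. By eqs. (7.5)–(7.7) and $q-2\le2s-3$,

$$\iint\Omega^2\,t^{-1-2s}\,dt\,dx\lesssim A^{2s-3}\|f\|_{H^s}^2.$$

The finite difference of $\phi\circ f$ of order $m^2$ and step $t/m^2$ is $O(\Omega)$. By Plancherel, the left side therefore dominates the squared $H^s$ seminorm of $\phi\circ f$. Finally, $\|\phi\circ f\|_2\lesssim\|f\|_2$. □

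*Proof of Thm. 5.* Write $[u]_s^2=\int|\xi|^{2s}|\hat u|^2$.

*The case $s<3/2$.* By Thm. 2, it suffices to show that ramps are uniformly bounded on $H^s$. They contract the $L^2$ norm. For $s\le1$ they also contract $[\cdot]_s$, by its expression through first differences or the gradient.

For $1<s<3/2$, we use the inequality $[\,|u|\,]_s\lesssim[u]_s$ on $H^s(\mathbb R^d)$ (Bourdaud & Meyer, 1991; see Musina & Nazarov, 2017, §1). A ramp is a signed sum of at most four maps $(\pm z-y)_+$ with $y\ge0$. Let $f\in C_c^\infty$, and let $\zeta\ge0$ be a smooth cutoff equal to one near the origin. For large $r$, $(f-y)_+=(f-y\zeta(\cdot/r))_+$. Since $s>d/2$, we have $[\zeta(\cdot/r)]_s\to0$, so $[(f-y)_+]_s\lesssim[f]_s$. Density and weak compactness extend this to $H^s$.

*The upper bound for $s>3/2$.* Put $\gamma=s-3/2$, so that the claimed exponent is $\gamma/(2+4\gamma)$. Take a chain of length $\varepsilon$ with $\Delta=D(P_0,P_m)>0$. Choose $f$ with

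$$\Phi(f):=L(f;P_0,P_m)-\tfrac\psi2\|f\|^2\ge\Delta^2/2.$$

Then

$$(P_0+P_m)\log\big(1+\tanh^2(f/4)\big)+\tfrac\psi4\|f\|^2=2\Phi(f/2)-\Phi(f)\le2\Delta^2.$$

Hence $(P_0+P_m)\{|f|>1\}\lesssim\Delta^2$ and $\psi\|f\|^2\lesssim\Delta^2\lesssim1$. In particular, $\|f\|_\infty\lesssim\psi^{-1/2}$.

Fix a smooth odd $\phi$ with $0\le\phi'\le1$, $\phi'=1$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$. For $\lambda\ge1$, put $h=\lambda\phi(f/\lambda)$ and $g=h^2/\lambda$. Lemma 8, applied to $\phi$ and $\phi^2$, gives

$$\psi(\|h\|^2+\|g\|^2)\lesssim B\Delta^2,\qquad B=(1+\psi^{-1/2}/\lambda)^{2\gamma}.\tag{7.8}$$

We have $\ell(\pm h)\ge\ell(\pm f)-e^{-\lambda}\mathbf 1\{|f|>\lambda\}$. So $L(h;P_0,P_m)\ge\Delta^2/4$ once $\lambda$ is at least an absolute constant $\lambda_0$. Since $|h|\le2\lambda$, we also have $g\lesssim\chi(h)$ and $g^2\le4h^2$. Consequently,

$$\Delta^2+P_0g\lesssim(P_0-P_m)h.\tag{7.9}$$

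Let $U^2=\max_jP_jh^2+\psi\|h\|^2+\psi\|g\|^2$. Summing eq. (2.2) along the chain gives $(P_0-P_m)h\lesssim\varepsilon U$ and $|P_jg-P_0g|\lesssim\varepsilon U$ for all $j$. By eq. (7.9),

$$\Delta^2\lesssim\varepsilon U,\qquad\max_jP_jh^2=\lambda\max_jP_jg\lesssim\lambda\varepsilon U.$$

With eq. (7.8), this gives $U^2\lesssim(\lambda+B)\varepsilon U$, and hence $\Delta^2\lesssim(\lambda+B)\varepsilon^2$. Taking $\lambda=\lambda_0\psi^{-\gamma/(1+2\gamma)}$ makes $B\lesssim\lambda$, which proves the upper bound.

*The lower bound for $s>3/2$.* Fix an integer $p>s$. For $u\in H^s(\mathbb R)$,

$$\sup_{|t|\le1}|u'(t)|\lesssim\sum_{j=1}^p|u(j)|+[u]_s.\tag{7.10}$$

Indeed, subtract from $u'(t)$ the derivative at $t$ of the polynomial interpolating $u$ at $1,\dots,p$. The resulting functional annihilates polynomials of degree less than $p$, so its Fourier symbol is $O(\min(|\xi|^p,|\xi|))$, uniformly in $|t|\le1$. This is square integrable against $|\xi|^{-2s}d\xi$, and Cauchy–Schwarz gives eq. (7.10).

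Since $\kappa\ge1$, we may assume that $\psi$ is small. Put $\epsilon=\sqrt\psi$ and $r=\epsilon^{1/(1+2\gamma)}\ge\epsilon$. With $V$ uniform on $[0,1]^{d-1}$, let

$$P=\delta_\epsilon\otimes V,\qquad Q=\delta_{-\epsilon}\otimes V,\qquad R=\frac1p\sum_{j=1}^p\delta_{jr}\otimes V.$$

For $h\in H^s(\mathbb R^d)$, the function $u(t)=\int h(rt,x')\,dV(x')$ satisfies $[u]_s\lesssim r^{s-1/2}\|h\|$. By eq. (7.10),

$$|(P-Q)h|\lesssim(\epsilon/r)R|h|+\epsilon r^\gamma\|h\|.$$

The unit ball of $H^s$ is uniformly equicontinuous, so this persists when $V$ is replaced by the uniform measure on a sufficiently fine grid. Applying eq. (2.2) to a fixed $C_c^\infty$ function equal to $x_1$ on $[-1,1]^d$ gives $D(P,Q)\gtrsim1$. Lemma 7 with $n=1$, $b=0$, $\theta\asymp\epsilon/r=r^{2\gamma}$, and $\eta\asymp r^\gamma$ now gives $\kappa\gtrsim r^{-\gamma}=\psi^{-\gamma/(2+4\gamma)}$. □

*Proof of Thm. 6.* By restricting to a subspace, assume $d=3$. Let $\mu$ be the finite spectral measure of $K$ given by Bochner's theorem. Let $m_t$ be the average of $K(x,\cdot)$ over the sphere $|x|=t$, which is a radial element of the RKHS. The correspondence $m_t\mapsto\operatorname{sinc}(t|\xi|)$, where $\operatorname{sinc}u=(\sin u)/u$, extends to a linear isometry into $L^2(\mu)$. Since $|\partial_t\operatorname{sinc}(t|\xi|)|\le2/t$, dominated convergence shows that $t\mapsto m_t$ is differentiable in norm for $t>0$. It is also continuous at zero, and $m_0\ne0$.

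We claim that some radial $f$ in the RKHS has a profile $F(t)=\langle f,m_t\rangle$ with $F(a)=0\ne F'(a)$ for some $a>0$. If $m_a'\notin\mathbb Rm_a$ for some $a$, take the component of $m_a'$ orthogonal to $m_a$. Otherwise, $m_t$ is a multiple of $m_0$ for all small $t$, so $\operatorname{sinc}(t|\xi|)$ is $\mu$-a.e. constant in $\xi$. Expanding along a sequence $t\to0$ shows that $|\xi|$ is $\mu$-a.e. equal to a constant $\xi_0$, which is positive since $K$ is nonconstant. In that case take $f=m_0$ and $a=\pi/\xi_0$.

Fix $\theta\in(0,1)$ and let $\epsilon=\sqrt\psi\to0$. Let $S_t$ be a sample on the sphere of radius $t$ whose kernel mean is within $\epsilon^2$ of $m_t$. Put

$$P=S_{a+\epsilon},\qquad Q=S_{a-\epsilon},\qquad R=\tfrac12(S_{a+\epsilon/\theta}+S_{a-\epsilon/\theta}).$$

Eq. (2.2), applied to $f$, gives $\liminf D(P,Q)\ge c>0$, with $c$ independent of $\theta$. Differentiability at $a$ gives, uniformly in $h$,

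$$(P-Q)h=\theta\,(S_{a+\epsilon/\theta}-S_{a-\epsilon/\theta})h+o(\epsilon)\|h\|.$$

So Lemma 7 applies with $n=1$, $b=0$, and $\eta\to0$. It gives $\liminf_{\psi\downarrow0}\kappa\ge c/(4\sqrt\theta)$, and $\theta$ was arbitrary. □
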